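# A Harvesting Threshold for Decentralized Power Control in Federated Learning With Energy Harvesting Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL) with energy harvesting (EH), devices must share a fading interference channel without a coordinator. We ask when local decisions can match the optimal centralized transmission policy in arbitrarily large networks. The answer is governed by the *harvesting load* $\ell$, the largest number of transmissions per slot that one interference neighborhood can pay for. For $\ell<1/2$, we give a local algorithm for every topology and every fading law. Its optimality gap decays exponentially in the communication radius, up to terms that vanish for large batteries and long horizons. On locally tree-like networks with lightly loaded cliques, message passing between two-hop neighbors is asymptotically optimal for every $\ell<1$, without knowledge of any statistics. The constant $1$ is sharp. For every load above it, on the same kind of network, all local algorithms have a constant gap and approximating the optimum is NP-hard. On general networks above this load, near-optimal policies of bounded radius need not exist. The positive results use no discounting, entropy regularization or weak-interference assumption.

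## I. Introduction

DFL lets edge devices train a common model over device-to-device links, and EH lets them do so without battery replacement. Zhang, Cao and Letaief [1] combined the two. They reduced scheduling and power control to a multi-agent Markov decision process (MDP) whose cost is the weighted number of undelivered model updates. Since this MDP has exponential size, their central question was whether devices that consult only nearby devices can attain its optimum. Their Theorem 2 asserts that two-hop policies always can. We show that this is false in general, and we find conditions on the energy supply under which local control does succeed.

Localized control of networked MDPs has been studied extensively. In [2], [3], the decay of influence with distance was used to truncate value functions. Global guarantees were obtained in [4], [5], but for objectives with sufficiently strong entropy regularization. For EH devices, decentralized policies were designed in [6], [7]. The authors of [8] approached the optimal utility by treating battery deficits as prices, but in an interference network their method leaves a network-wide optimization to be solved in each slot.

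A second line of work concerns static problems. The authors of [9] proved that local algorithms are near-optimal for certain random rewards, such as weakly interacting uniform or Gaussian rewards, and exponential weights on graphs of degree three. They also proved hardness at large degree, without locating a threshold. Obstructions to local coordination that come from the topology were identified in [10]. Sharp thresholds are known for counting independent sets, in terms of the fugacity [11], [12] or the density [13]. None of these results covers arbitrary fading, several power levels and energy constraints.

Our starting point is that scarce energy has a price. A device that can rarely transmit waits for good channels, so few neighbors compete in any one slot. The difficulty is that the harvest limits only the devices that *do* transmit. Dependence can also spread through devices that would transmit if they were not blocked. We control these devices using the energy budgets alone.

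### A. Contributions

- For $\ell<1/2$, we give a local algorithm with an explicit optimality gap on every network (Theorem 1). The bound is independent of the number of devices and of the degree.
- On locally tree-like networks, we prove that a message-passing algorithm is asymptotically optimal when $\ell+10\varepsilon<1$, where $\varepsilon$ is the largest load of a clique (Theorem 2).
- We prove matching impossibility results for every load above $1$ and arbitrarily small $\varepsilon$. Without the restriction on $\varepsilon$, we also rule out centrally designed policies of any fixed radius (Theorem 3).

For unrestricted topologies, the critical load therefore lies in $[1/2,1]$. We do not determine it there. We take the packet-delivery objective of [1] as given and make no claim about the learning bound that motivated it.

### B. Organization and Notations

Section II presents the model, and Section III formulates the problem. Section IV gives the algorithm and the theorems, and Section V concludes. All proofs are in the Appendix.

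*Notations:* $\mathrm{TV}$ is the total variation distance and $\mathrm e$ is Euler's number. For a power profile $p$ and a set $S$ of devices, $p_S$ is obtained by silencing all devices outside $S$.

## II. System Model

### A. Communication Model

There are $m$ devices, and $\mathcal N_i$ is the set of radio neighbors of device $i$. Connectivity is not required. Device $j$ chooses a power $p_j$ from a set $\mathcal P_j\ni0$ of at most $A$ levels. Its outgoing gains are $h_j=(h_{i,j})_{i\in\mathcal N_j}$. As in [1], its expected weighted number of delivered updates is

$$
f_j(p,h)=\sum_{i\in\mathcal N_j}a_{i,j}\exp\!\left(-\frac{\varphi\big(\sum_{k\in\mathcal N_i\setminus j}p_kh_{i,k}+\sigma_i^2\big)}{p_jh_{i,j}}\right), \tag{1}
$$

where a term is zero if $p_jh_{i,j}=0$. The weights are symmetric and nonnegative, with $\sum_{i\in\mathcal N_j}a_{i,j}\le1$. A link of weight zero carries only interference. We write $F=\sum_jf_j$.

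Two devices that are able to transmit *conflict*, written $j\sim k$, if they have a common neighbor $i$ with $a_{i,j}+a_{i,k}>0$. Let $\mathcal C_j=\{j\}\cup\{k:k\sim j\}$, and let $\Delta$ bound the degree of the conflict graph. Our positive results use only the following properties of (1):

- $f_j\in[0,1]$, and $f_j=0$ when $j$ is silent.
- $f_j$ depends only on the powers and gains of the transmitting devices in $\mathcal C_j$.
- $f_j$ does not decrease when another device falls silent.

**Assumption 1.** The processes $(h_{j,t})_t$ are stationary finite-state Markov chains, independent across $j$. For each chain, the $\tau$-step laws from any two states are within total variation distance $1/2$.

### B. Energy Harvesting Model

Using power $p$ costs energy $e_j(p)$, including local training, and $e_j(0)=0$. Each battery has capacity $B$, starts at an arbitrary fixed level, and obeys

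$$
b_{j,t+1}=\min\{b_{j,t}+u_{j,t}-e_j(p_{j,t}),B\},\qquad e_j(p_{j,t})\le b_{j,t}.
$$

Energy is measured in units of a device's cheapest transmission.

**Assumption 2.** We have $1\le e_j(p)\le\bar e$ for $p>0$, and $B\ge2\bar e$. The harvest vectors are i.i.d. over time and independent of the channels, with $u_{j,t}\in[0,\bar e]$ and $\mathbb E u_{j,t}=\rho_j$.

Harvests at different devices may be arbitrarily correlated.

## III. Problem Formulation

**Problem 1.** Maximize, over policies that respect the battery constraints,

$$
V(\pi)=\frac1{mT}\sum_{t=1}^T\mathbb E\,F(p_t,h_t).
$$

Up to an affine change of the objective, this is Problem 1 of [1]. Let $V^*$ be the centralized optimum. The *gap* of $\pi$ is $V^*-V(\pi)$. We distinguish two kinds of locality.

- A *$\kappa$-local algorithm* is one rule used on all networks. It determines $p_{j,t}$ from the topology, identifiers, parameters, state histories and private random numbers within $\kappa$ radio hops of $j$.
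- A *$\kappa$-hop policy* may be designed for the given network, and may use shared randomness and the entire past of the network. Only its view of the current channels is limited to $\kappa$ hops.

The *harvesting load* and the *clique load* are

$$
\ell=\max_j\sum_{k\in\mathcal C_j}\rho_k,\qquad \varepsilon=\max_{Q}\sum_{k\in Q}\rho_k\le\ell ,
$$

where $Q$ ranges over cliques of the conflict graph. The inequality $\ell<1$ has the form of the stability condition for maximal scheduling [14], with harvest rates in place of traffic rates.

A network is *$g$-tree-like* if the vertex set of every conflict cycle of length at most $g$ is a clique. For example, this holds if all link weights are positive and the radio graph has girth above $2g$.

## IV. Decentralized Algorithm and Harvesting Threshold

### A. Algorithm Development

The algorithm uses battery deficits as prices, following [8], and breaks ties with a small random perturbation.

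> **Algorithm 1.** In each slot, each device $j$ does the following.
> 1. Set $\lambda_j=(B-b_j)/(B-\bar e)$. If $b_j<\bar e$, allow only $p_j=0$.
> 2. Draw independent $\xi_j(p)$ uniformly from $[0,\eta]$ for $p>0$, and set $\xi_j(0)=0$. Here $0<\eta\le1$.
> 3. Set $c_j(p)=\lambda_je_j(p)+\xi_j(p)$.
> 4. Choose $p_j$ by one of the two rules below.

Both rules aim to maximize

$$
G_\lambda(p)=\sum_j\big[f_j(p,h)-c_j(p_j)\big].
$$

*1) Cluster rule.* Let $f_j^{\rm solo}(p)$ be the value of $f_j$ when only $j$ transmits, at power $p$. Define

$$
I_j=\max_{p>0}\frac{f_j^{\rm solo}(p)-\xi_j(p)}{e_j(p)}.
$$

Device $j$ is *eligible* if $I_j$ lies in the top $2\rho_j$ fraction of its own distribution, which has no atoms. A *cluster* is a connected component of the eligible devices in the conflict graph. Each cluster with at most $n$ devices plays its best profile for $G_\lambda$. All other devices stay silent. This rule is $2n$-local and examines at most $A^n$ profiles per cluster.

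*2) Message-passing rule.* Device $j$ holds a distribution $\mu_j$ on the allowed profiles of $\mathcal C_j$. Define

$$
H_\lambda(\mu)=\sum_j\mathbb E_{\mu_j}[f_j-c_j],\qquad
D(\mu)=\sum_{j\sim k}\mathrm{TV}\big(\mu_j|_{\mathcal C_j\cap\mathcal C_k},\,\mu_k|_{\mathcal C_j\cap\mathcal C_k}\big).
$$

The concave function $H_\lambda-MD$ is a penalized local-consistency relaxation [15]. Starting from uniform distributions, the devices run $R$ rounds of $\mu_j\propto\mu_j\exp(\gamma g_j)$. Here $(g_j)_j$ is a supergradient of this function, and

$$
\gamma=K^{-1}\sqrt{8(\Delta+1)\ln A/R},\qquad K=2\bar e+2+M\Delta .
$$

Device $j$ averages its iterates and samples $p_j$ from its own marginal. Each round involves only two-hop neighbors, and no channel or harvesting statistics are needed.

### B. Performance Analysis

**Theorem 1.** *On every network with $\ell<1/2$, the cluster rule with $\eta=1/B$ satisfies*

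$$
V^*-V\le\big(2\ell\,\mathrm e^{1-2\ell}\big)^n+\frac{2B}{T}+\frac{5\bar e^2\tau\lceil\log_2B\rceil}{B}.
$$

*Proof.* See Appendices A and B. ∎

**Remark 1.** Since $2\ell\,\mathrm e^{1-2\ell}<1$, the first term is at most $\delta$ for a radius $O(\log(1/\delta))$. The number of profiles examined is then polynomial in $1/\delta$.

**Theorem 2.** *Fix $\ell_0,\varepsilon_0>0$ with $\ell_0+10\varepsilon_0<1$. Fix also $\Delta,A,\bar e,\tau$ and $\delta>0$. There exist $\eta,M,R,g,B_0$, independent of $m$, with the following property. On every $g$-tree-like network with $\ell\le\ell_0$ and $\varepsilon\le\varepsilon_0$, the message-passing rule has gap at most $\delta$ whenever $B\ge B_0$ and $T\ge B_0B$.*

*Proof.* See Appendices C and D. ∎

**Remark 2.** On a $d$-regular radio graph of large girth with positive weights and equal rates $\rho$, the condition reads $\rho<1/(d^2+9d+1)$. In the range of Theorem 2, the devices that would transmit in isolation may form a giant component, so the percolation argument behind Theorem 1 does not apply.

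### C. Impossibility Above the Threshold

**Theorem 3.** *For every $\ell_0>1$ and $\varepsilon_0>0$, there exist $\delta>0$, $\Delta$ and $B_0$ such that the following holds for all $B\ge B_0$ and $T\ge B_0B$. Consider networks with rewards (1), channels i.i.d. over time, $A=3$, $\bar e=2$, conflict degree at most $\Delta$, and $\ell\le\ell_0$.*

*(a) For all $g$ and $\kappa$, every $\kappa$-local algorithm has gap at least $\delta$ on some $g$-tree-like network with $\varepsilon\le\varepsilon_0$.*

*(b) For every $g$, approximating $V^*$ within $\delta$ on $g$-tree-like networks with $\varepsilon\le\varepsilon_0$ is NP-hard under randomized reductions.*

*(c) For every $\kappa$, there is a connected network, with no restriction on $\varepsilon$, on which every $\kappa$-hop policy has gap at least $\delta$.*

*Proof.* See Appendices E and F. ∎

**Remark 3.** Theorem 2 and parts (a) and (b) place the critical load of tree-like networks at exactly $1$ as $\varepsilon\to0$. Part (c) shows that [1, Theorem 2] cannot hold as stated. Its proof applies a contraction estimate as if the optimal policy were a fixed point of the softmax update, which in general it is not.

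## V. Conclusion

We have shown that the energy supply decides whether power control for EH-enabled DFL can be decentralized without loss. Local control is asymptotically optimal on every topology when each neighborhood harvests less than half a transmission per slot. On tree-like networks with light cliques it remains so up to one transmission per slot, and no further. Whether the threshold is also $1$ on all topologies remains open.

## Appendix

### A. Prices and Batteries

The properties of $f_j$ give, for every set $S$,

$$
G_\lambda(p)\le G_\lambda(p_S)+G_\lambda(p_{S^c}), \tag{2}
$$

with equality if no transmitting device in $S$ conflicts with one outside $S$.

Let $\omega_j=(h_j,\xi_j)$ and define

$$
\Psi(\lambda,\omega)=\max_pG_\lambda(p),\qquad m\Lambda=\min_{\lambda\ge0}\{\mathbb E\Psi(\lambda,\omega)+\lambda\cdot\rho\}.
$$

For fixed $\lambda$, the perturbation makes the maximizer almost surely unique. By (2), it silences every device with $\lambda_j\ge1$. Hence the restriction in Step 1 of Algorithm 1 does not change $\Psi$, and the minimum is attained at some $\lambda^*\in[0,1]^m$.

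Let $p^*$ maximize $G_{\lambda^*}$. By uniqueness, $\mathbb E\Psi$ is differentiable at $\lambda^*$, with partial derivatives $-\mathbb Ee_j(p_j^*)$. The optimality conditions give

$$
\mathbb P(p_j^*>0)\le\mathbb Ee_j(p_j^*)\le\rho_j,\qquad m\Lambda=\mathbb EG_0(p^*). \tag{3}
$$

Put $s=\tau\lceil\log_2B\rceil$ and $\mathcal E=B/T+4\bar e^2s/B$. Write $\langle X\rangle=(mT)^{-1}\sum_t\mathbb EX_t$.

**Lemma 1.** *(i) $V^*\le\Lambda+\eta+B/T$.*

*(ii) Let $\Psi'$ be $\Psi$, or its restriction to eligible devices if $p^*$ almost surely uses only those. Suppose that prices follow Algorithm 1, and that in every slot a random variable $\hat F_t$ satisfies*

$$
\mathbb E\Big[\hat F_t-\sum_jc_j(p_{j,t})\Big]\ge\mathbb E\Psi'(\lambda_t,\omega_t)-\beta m .
$$

*Then $\langle\hat F-\sum_j\xi_j(p_j)\rangle\ge\Lambda-\beta-\mathcal E$.*

*(iii) If a one-slot rule $p(h)$ has $\mathbb Ee_j(p_j)\le\rho_j$ for all $j$, then $V^*\ge\mathbb EF(p(h),h)/m-\mathcal E$.*

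*Proof.* (i) Every profile satisfies $F\le\Psi(\lambda^*,\omega)+\sum_j\lambda_j^*e_j+\eta m$. Device $j$ spends at most $B+T\rho_j$ in expectation.

(ii) The deficit $q=B-b_j$ evolves as $q'=(q+e_j-u_j)^+$, so $q'^2\le q^2+2q(e_j-u_j)+\bar e^2$. Summing over time and using $B-\bar e\ge B/2$ gives

$$
\sum_t\mathbb E\,\lambda_{j,t}\big(\rho_j-e_j(p_{j,t})\big)\le B+T\bar e^2/B. \tag{4}
$$

For deterministic $\lambda\ge0$, inserting $p^*$ and using (3) gives $\mathbb E\Psi'(\lambda,\omega)+\lambda\cdot\rho\ge m\Lambda$.

To treat the random price $\lambda_t$, replace it by $\lambda_{\max(t-s,1)}$. Each coordinate moves by at most $2s\bar e/B$, and $\Psi'+\lambda\cdot\rho$ is $\bar e$-Lipschitz in each coordinate. If $t\le s$, the new price is deterministic. Otherwise, condition on the history up to slot $t-s$ and couple each $\omega_{j,t}$ with an independent stationary copy. Each coupling fails with probability at most $1/B$. Changing one $\omega_j$ changes $\Psi'$ by at most $1$, because by (2), $\Psi'$ exceeds the optimum with $j$ silent by an amount in $[0,1]$. Therefore

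$$
\mathbb E[\Psi'(\lambda_t,\omega_t)+\lambda_t\cdot\rho]\ge m\big(\Lambda-(2s\bar e^2+1)/B\big).
$$

Together with the hypothesis and (4), this proves (ii).

(iii) Such a rule shows that $m\Lambda\ge\mathbb EF-\eta m$. Apply (ii) to a controller that maximizes $G_{\lambda_t}$ exactly, and let $\eta\to0$. ∎

### B. Proof of Theorem 1

Let $Z_j$ be the event that the best profile for $G_{\lambda^*}$ with $j$ forced silent is silent on all of $\mathcal C_j$. This event is independent of $\omega_j$. It occurs whenever $p^*$ is silent on $\mathcal C_j$, so (3) gives $\mathbb P(Z_j)\ge1-\ell$.

If $Z_j$ occurs and $I_j>\lambda_j^*$, then switching $j$ on strictly improves that profile, so $p_j^*>0$. Hence

$$
\mathbb P(I_j>\lambda_j^*)\le\frac{\rho_j}{1-\ell}\le2\rho_j .
$$

By (2) and uniqueness, $p_j^*>0$ implies $I_j>\lambda_j^*$. Thus $p^*$ almost surely uses only eligible devices.

Eligibility is independent across devices and does not depend on the prices. Explore a cluster one device at a time. Each step reveals a sum of independent Bernoulli variables with total mean at most $2\ell$. The cluster has more than $n$ devices only if the first $n$ steps reveal at least $n$ new ones. By the Chernoff bound, this has probability at most $\beta=(2\ell\,\mathrm e^{1-2\ell})^n$.

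The value $\Psi'$ is additive over clusters, and a discarded cluster contributes at most its size. So Lemma 1(ii) applies with $\hat F=F$ and this $\beta$. Combining it with Lemma 1(i) proves the theorem. ∎

### C. Local Certificates Below Load One

Fix prices $\lambda^\circ$, write $G=G_{\lambda^\circ}$, and let $p^\circ$ maximize $G$. Let $p^S$ be the best profile supported on $S$. Call $S$ *closed* if no device transmitting in $p^S$ conflicts with a device outside $S$. For closed $S$ and any profile $p$, (2) gives

$$
G(p^S+p_{S^c})-G(p)\ge G(p^S)-G(p_S)\ge0. \tag{5}
$$

In particular, $p^\circ$ agrees with $p^S$ on $S$. This is a persistency property in the sense of [16].

Let $\theta=\ell_0/(1-10\varepsilon_0)<1$ and $\chi_r=6\theta^{r/2}$. Distances below refer to the conflict graph.

**Lemma 2.** *Consider a network as in Theorem 2, with $g\ge10$. There exist $\lambda^\circ\in[0,1]^m$ and numbers $\hat e_j\le\rho_j$ with $\lambda_j^\circ(\rho_j-\hat e_j)=0$ such that, for every $j$ and every $r$ with $2r+10\le g$:*

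*(i) with probability at least $1-\chi_r$, device $j$ lies in a connected closed set contained in its ball of radius $r+1$;*

*(ii) $|\mathbb Ee_j(p_j^\circ)-\hat e_j|\le\bar e\chi_r$.*

*Proof.* Call the maximal cliques *blocks*. Since short cycles span cliques, two blocks share at most one device, and every ball of radius $r+3$ is a tree of blocks. Note that $\varepsilon<1/11$.

*Step 1: Messages.* We use a cavity recursion, as in [9]. A message from $j$ to a block $Q\ni j$ consists of $h_j$ and a function $W_{j\to Q}$ of $p_j$ and $(p_k,h_k)_{k\in Q\setminus j}$. This function must:

- vanish when $p_j=0$;
- ignore the gains of silent devices;
- not decrease when another member of $Q$ falls silent;
- take values in $[-(\bar e+1+\Delta),1]$.

The set of messages is compact. A message is *live* if its function takes a positive value, and *dead* otherwise.

The other blocks containing $j$ are its *child blocks*, and their other members are its *children*. Given prices in $[0,1]^m$, a family $\mathcal Q$ of child blocks and the messages sent into them, define

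$$
U=\max\Big\{f_j-c_j(p_j)+\sum_{Q'\in\mathcal Q}\sum_{k\in Q'\setminus j}W_{k\to Q'}\Big\},\qquad W_{j\to Q}=U-U|_{p_j=0}. \tag{6}
$$

The maximum is over the powers of the children in $\mathcal Q$, with all other children silent. The result is again a message, because $0\le U|_{p_j=0}\le\Delta$ and $-(\bar e+1)\le U\le1+U|_{p_j=0}$. On a finite tree of blocks, (6) is exact dynamic programming. At a root all blocks are child blocks, and the root's power maximizes $U$. We need two facts.

- **(F1)** A child with a dead message may be kept silent in (6). Its own term is nonpositive, and silencing it does not lower any other term.
- **(F2)** Enlarging $\mathcal Q$ can only lower $W_{j\to Q}$. A new block adds $\max\sum_kW_{k\to Q'}|_{p_j=0}$ to $U|_{p_j=0}$, and by monotonicity adds at most this amount to $U$.

*Step 2: A reference fixed point.* Take $\lambda\in[0,1]^m$ and a law for each message. Apply (6), with all child blocks and independent inputs, to obtain new laws. Let $\hat e_j$ be the expected energy of $j$'s power as a root. Replace $\lambda_j$ by the projection of $\lambda_j+\hat e_j-\rho_j$ onto $[0,1]$.

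This map is continuous in the weak topology, since (6) is continuous and the root's maximizer is almost surely unique. Its domain is compact and convex, so the Schauder–Tychonoff theorem gives a fixed point. We call its prices $\lambda^\circ$ and its laws the *reference laws*. Since $\lambda_j^\circ=1$ forces $\hat e_j=0$, the fixed-point equation gives $\hat e_j\le\rho_j$ and $\lambda_j^\circ(\rho_j-\hat e_j)=0$.

Send independent reference messages into a block $Q$, and let $x_k$ be the probability that the message of $k$ is live. Coordinate $k$ of a maximizer of $\sum_{k\in Q}W_{k\to Q}$ is the power of $k$ as a root. It is therefore positive with probability at most $\rho_k$.

If some message is live, some member transmits. Hence $\prod_{k\in Q}(1-x_k)\ge1-\varepsilon$. If only the message of $j$ is live, then $j$ transmits. Hence $x_j/(1-x_j)\le\rho_j/(1-\varepsilon)$. Applying this bound to $j$ and to its children yields

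$$
y_j:=\frac{x_j}{\prod_{k\text{ child of }j}(1-x_k)}\le\frac{\rho_j\,\mathrm e^{\ell/(1-\varepsilon)}}{1-\varepsilon}\le\frac{\mathrm e\,\rho_j}{1-\varepsilon}\le3\rho_j. \tag{7}
$$

*Step 3: Certification.* Fix a root and use the actual variables $\omega_k$ down to depth $r+1$. Feed in independent reference messages at depth $r+2$ and apply (6) upward. All resulting messages have their reference laws.

We also compute *tentative* messages from depth $r+1$ upward, using only *settled* child blocks. At depth $r+1$, no child block is settled. At smaller depths, a child block is settled if none of the children in it is open. A device is

- *certified dead* if its tentative message is dead;
- *certified live* if its tentative message is live and all its child blocks are settled;
- *open* otherwise.

By induction using (F1) and (F2), a certified dead device has a dead reference message. For a certified live device, the two messages coincide.

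Let $x_j^+$ be the probability that $j$ is not certified dead, and $x_j^-$ the probability that it is certified live. For a child block $Q'$, put $x_{Q'}^+=1-\prod_k(1-x_k^+)$ and $x_{Q'}=1-\prod_k(1-x_k)$, with products over its children. Let $x_{Q'}^-$ be the probability that $Q'$ is settled and contains a certified live child.

Condition on $\omega_j$, on which child blocks are of this last kind, and on their tentative messages. By (F1), this determines the tentative message of $j$. The remaining blocks are conditionally independent. In each of them, all children are certified dead with probability $(1-x_{Q'}^+)/(1-x_{Q'}^-)$, and all reference messages are dead with probability $(1-x_{Q'})/(1-x_{Q'}^-)$. Both ratios are at most one, so

$$
x_j^-\ge x_j^+\prod_{Q'}\frac{1-x_{Q'}^+}{1-x_{Q'}^-},\qquad x_j\ge x_j^+\prod_{Q'}\frac{1-x_{Q'}}{1-x_{Q'}^-}. \tag{8}
$$

At depth $r+1$, the second inequality holds with $x_{Q'}^-=0$. Thus $x_j^+\le y_j\prod_{Q'}(1-x_{Q'}^-)\le3\rho_j$ at every depth.

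*Step 4: Contraction.* Let $\Theta_j=\big(\sqrt{x_j^+}-\sqrt{x_j^-}\big)^2$, and define $\Theta_{Q'}$ likewise. Square-root potentials of this kind come from the analysis of the hard-core model [17]. Put $\alpha^\pm=-\sum_{Q'}\ln(1-x_{Q'}^\pm)$. By (8) and $\max_z z\mathrm e^{-z^2/2}=\mathrm e^{-1/2}$,

$$
\Theta_j\le y_j\big(\mathrm e^{-\alpha^-/2}-\mathrm e^{-\alpha^+/2}\big)^2\le\frac{y_j}{\mathrm e}\big(\sqrt{\alpha^+}-\sqrt{\alpha^-}\big)^2 .
$$

The derivative of $z\mapsto\sqrt{-\ln(1-z^2)}$ is at most $(1-z^2)^{-1}$, and $x_{Q'}^+\le3\varepsilon$. The Euclidean triangle inequality therefore gives

$$
\big(\sqrt{\alpha^+}-\sqrt{\alpha^-}\big)^2\le(1-3\varepsilon)^{-2}\sum_{Q'}\Theta_{Q'} .
$$

Within one block, a union bound gives $x_{Q'}^+-x_{Q'}^-\le\sum_k(x_k^+-x_k^-)$. The events in which all children but one are certified dead give $x_{Q'}^\pm\ge(1-3\varepsilon)\sum_kx_k^\pm$. Consequently

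$$
\Theta_{Q'}\le\frac{\Big(\sqrt{\sum_kx_k^+}-\sqrt{\sum_kx_k^-}\Big)^2}{1-3\varepsilon}\le\frac{\sum_k\Theta_k}{1-3\varepsilon}.
$$

Using (7) and $(1-\varepsilon)(1-3\varepsilon)^3\ge1-10\varepsilon$, we obtain

$$
\Theta_j\le\frac{\rho_j}{1-10\varepsilon}\sum_{k\text{ child of }j}\Theta_k. \tag{9}
$$

Since $\Theta_k\le3\rho_k$ at depth $r+1$, iterating (9) gives $\Theta_k\le3\rho_k\theta^r$ at depth one. Such a device is open with probability $x_k^+-x_k^-\le2\sqrt{x_k^+\Theta_k}\le6\rho_k\theta^{r/2}$. Hence, with probability at least $1-\chi_r$, no child of the root is open.

*Step 5: The closed set.* On this event, let $S$ contain the root and, recursively, all members of settled child blocks. The tentative messages are the exact messages for the problem restricted to $S$. A device of $S$ with a neighbor outside $S$ has an unsettled child block and is not open. It is therefore certified dead, and so silent in $p^S$. Thus $S$ is closed, which proves (i).

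By (F1), the root's power in $p^S$, and hence in $p^\circ$, equals its reference power on this event. This proves (ii). ∎

### D. Proof of Theorem 2

*Step 1: The relaxation is nearly optimal at the reference prices.* Each $g_j$ has oscillation at most $K$. The exponential-weights regret bound [18, Theorem 2.2] is then $K\sqrt{R(\Delta+1)\ln A/2}$ per device. By concavity, the averaged iterate $\mu_t$ satisfies

$$
H_{\lambda_t}(\mu_t)-MD(\mu_t)\ge\Psi(\lambda_t,\omega_t)-\beta m,\qquad\beta=K\sqrt{\frac{(\Delta+1)\ln A}{2R}} .
$$

For $\beta\le1$, this gives $D(\mu_t)\le2m/M$. Lemma 1(ii), with $\hat F=\sum_j\mathbb E_{\mu_j}f_j$, gives $\langle H_0\rangle\ge\Lambda-\beta-\mathcal E$. The battery constraints give $\langle H_{\lambda^\circ}\rangle\ge\langle H_0\rangle-\lambda^\circ\cdot\rho/m-B/T$.

Evaluating $G_{\lambda^*}$ at $p^\circ$ shows that

$$
m\Lambda\ge\mathbb E\Psi(\lambda^\circ,\omega)+\lambda^\circ\cdot\rho+\sum_j(\lambda_j^*-\lambda_j^\circ)\big(\rho_j-\mathbb Ee_j(p_j^\circ)\big).
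$$

By Lemma 2, the last sum is at least $-m\bar e\chi_r$. Therefore

$$
\langle\Psi(\lambda^\circ,\omega)-H_{\lambda^\circ}(\mu)\rangle\le\beta+2\mathcal E+\bar e\chi_r. \tag{10}
$$

*Step 2: The relaxation is nearly integral.* Let $z_j=\mu_j(p_j\ne p_j^\circ)$. Fix $r_0\le r$ and put $N=(\Delta+1)^{r_0+1}$. Call $j$ *robust* if the event of Lemma 2(i) holds for $r_0$, and any two distinct profiles supported on the ball of radius $r_0+1$ differ in $G$ by at least $\gamma_0$.

Each such difference contains an independent uniform perturbation. So the second requirement fails with probability at most $2\gamma_0A^{2N}/\eta$. Choose $\gamma_0\le1$ so that $j$ is robust with probability at least $1-2\chi_{r_0}$.

To *reset* a set $S$, replace the coordinates in $S$ by those of $p^\circ$ in every $\mu_k$. Resetting increases no term of $D$. Let $S$ be a closed set from Lemma 2, let $S^+$ be $S$ together with its neighbors, and let $D_S$ be the part of the original $D(\mu)$ coming from pairs in $S^+$.

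We glue the distributions $\mu_k$, $k\in S^+$, into a joint law, in order of distance from the root. For nonroot $k$, the set $\mathcal C_k$ meets the earlier neighborhoods exactly in the block joining $k$ to its parent. Sample the rest of $\mathcal C_k$ from $\mu_k$ conditioned on that block. Errors add along the path from the root, so the marginal on each $\mathcal C_k$ is within $D_S$ of $\mu_k$.

Only the terms of $H_{\lambda^\circ}$ indexed by $S^+$ change when $S$ is reset. Averaging (5) under the joint law shows that the change is at least

$$
\frac{\gamma_S}{|S|}\sum_{k\in S}z_k-C_rD_S .
$$

Here $\gamma_S=\gamma_0$ for the set of a robust device, and $\gamma_S=0$ otherwise. The symbol $C_r$ denotes constants depending only on $r,\Delta,\bar e$.

First reset the set of each robust device. Next reset one set for each device to which Lemma 2(i) applies with $r$. Finally reset the remaining $Y$ devices one at a time, losing at most $C=(\Delta+1)(\bar e+2)$ each. The final value of $H_{\lambda^\circ}$ is $\Psi(\lambda^\circ,\omega)$.

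Each $z_k$ keeps its original value until $k$ is first reset. Each term of $D$ occurs in a bounded number of the sums $D_S$. Hence

$$
\frac{\gamma_0}{N}\sum_{j\text{ robust}}z_j\le\Psi(\lambda^\circ,\omega)-H_{\lambda^\circ}(\mu)+C_rD(\mu)+CY .
$$

Since $\mathbb EY\le m\chi_r$, (10) gives

$$
\Big\langle\sum_jz_j\Big\rangle\le2\chi_{r_0}+\frac N{\gamma_0}\Big(\beta+2\mathcal E+(\bar e+C)\chi_r+\frac{2C_r}M\Big). \tag{11}
$$

*Step 3: Sampling.* The sampled powers have conditional expected reward at least $F(p^\circ)-(\Delta+1)\sum_jz_j$. Also $\hat F\le F(p^\circ)+(\Delta+1)\sum_jz_j+2D$. With Lemma 1(i), this yields

$$
V^*-V\le\eta+\beta+2\mathcal E+\frac4M+2(\Delta+1)\Big\langle\sum_jz_j\Big\rangle .
$$

Choose $\eta$, $r_0$, $\gamma_0$, $r$, $M$, $R$ and $B_0$ in this order, and set $g=2r+10$. By (11), the right side can be made at most $\delta$. ∎

### E. Proof of Theorem 3(a) and (b)

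We build networks from a weighted graph $\mathsf H$. Each vertex is a *source*. Each edge has a receiver adjacent to its two ends, and both links carry the weight of the edge. Sources may also have private receivers. Receivers have $\mathcal P=\{0\}$ and $\rho=0$, so the conflict graph is $\mathsf H$ together with isolated vertices.

We take $\varphi=1$, zero noise, and gains in $\{0,1\}$. Introducing a small positive noise, and replacing the zero gains by much smaller positive ones, changes every $f_j$ uniformly little. So these choices are only for convenience.

*Step 1: Reduction to a cut problem.* Fix $c\in(1,\ell_0)$, a small $\zeta>0$ and a large $d$. In each slot, each source is independently *awake* with probability $c/d$. Its outgoing gains are $1$ if it is awake and $0$ otherwise. Its powers are $0,1,10$, with energies $0,1,1+\zeta$, and its rate is $\rho=(1+\zeta)c/d$.

If $\mathsf H$ is triangle-free with degrees at most $(1+4\zeta)d$, then $\ell\le\ell_0$ and $\varepsilon\le\varepsilon_0$ for small $\zeta$ and large $d$. Edges are *heavy*, with weight $a=1/(4d)$, or *light*, with weight $wa$ for some $w<1$. Each source has a private receiver of weight $1/2$.

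When two awake ends transmit, their edge receiver earns $2/\mathrm e$ per unit weight if the powers are equal. It earns $2/\mathrm e+J$ if they differ, where $J=\mathrm e^{-1/10}+\mathrm e^{-10}-2/\mathrm e>0$. The private receiver ensures that switching on an awake source never lowers $F$. Thus

$$
\max_pF(p,h)=F_0(h)-aJ\,\mathrm{fr}(\mathsf H[\text{awake}]).
$$

Here $\mathbb EF_0$ is an explicit sum over vertices and edges. The frustration $\mathrm{fr}$ is the minimum number of monochromatic edges in a two-coloring, with light edges counted $w$ each. A maximizing rule that silences the other sources meets the energy budgets. By Lemma 1(iii), $V^*$ is within $\mathcal E$ of $\mathbb E\max_pF/m$.

*Step 2: Gadgets.* As in [12], a bipartite gadget represents one binary variable. We use the following facts from [19, Secs. 3.1, 3.2 and 9]. Consider a random bipartite graph with $(1+o(1))n$ vertices per side and edge probability $c/n$, where $c>1$. With high probability:

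- It has a giant component with $(\vartheta+o(1))n$ vertices per side, where $\vartheta=1-\mathrm e^{-c\vartheta}>0$.
- The fraction of vertices in other components of size above $s$ is at most $\epsilon_s+o(1)$, where $\epsilon_s\to0$ as $s\to\infty$.
- For each $\epsilon'>0$ there is $\delta'>0$ such that deleting any $\delta'n$ edges leaves a component with at least $(2\vartheta-\epsilon')n$ vertices.

Let $\mathsf K$ be a cubic graph on $k$ vertices. For each vertex $v$, create sets $L_v,R_v$ of $N$ sources each. Join pairs in $L_v\times R_v$ by heavy edges with probability $d/N$. For each edge $uv$ of $\mathsf K$, join pairs in $L_u\times L_v$ by light edges with probability $\zeta d/N$. Obtain $\mathsf H$ by deleting all edges at vertices of degree above $(1+4\zeta)d$, and all edges on cycles of length at most $\max(g,3)$. Put $n=cN/d$.

We claim that, for every $\alpha>0$, one can choose $\zeta,w,d$ independently of $g$ and $k$, and then $N$ independently of $k$, so that

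$$
\mathbb E\left|\frac{\mathrm{fr}(\mathsf H[\text{awake}])}{w\zeta c\vartheta^2n}-\mathrm{fr}(\mathsf K)\right|\le\alpha k. \tag{12}
$$

We first ignore the deletions. The awake part of each gadget is a random bipartite graph as above. Each edge of $\mathsf K$ yields $(\zeta c\vartheta^2+o(1))n$ light edges between the two giants.

For the upper bound, color every component of every gadget properly, and orient the giants by an optimal coloring of $\mathsf K$. If a light edge ends in a small component that meets no other light edge, orient that component to make the edge bichromatic. The expected number of other light edges at small components is $O(\zeta n(\epsilon_s+\zeta s+o(1)))$ per edge of $\mathsf K$. This is negligible in (12) when $s$ is large and then $\zeta$ is small.

For the lower bound, the same coloring shows that an optimal coloring has $O(w\zeta nk)$ monochromatic heavy edges in expectation. So all but an expected fraction $O(w\zeta/\delta')+o(1)$ of the gadgets satisfy the facts above and contain at most $\delta'n$ such edges. In each of these gadgets, all but $2\epsilon'n$ giant vertices of $L_v$ share one color.

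These colors, completed arbitrarily, leave at least $\mathrm{fr}(\mathsf K)$ edges of $\mathsf K$ monochromatic. Discard the edges of $\mathsf K$ at the other gadgets. By the Cauchy–Schwarz inequality, the exceptional vertices meet $O(\sqrt{\epsilon'}\,n)$ light edges per gadget in expectation. Choosing $\epsilon'$ and then $w$ small gives the lower bound.

Finally, the expected fraction of deleted edges tends to zero as $N\to\infty$ and then $d\to\infty$, uniformly in $k$. There are $O(nk)$ awake edges in expectation, and deleting one changes $\mathrm{fr}$ by at most $1$. This proves (12).

*Step 3: Part (b).* Since MAX-CUT is APX-hard on cubic graphs [20], there is $\alpha_0>0$ for which approximating $\mathrm{fr}(\mathsf K)$ within $\alpha_0k$ is NP-hard. Take $\alpha=\min(\alpha_0/20,1/4)$. With probability at least $0.9$ over $\mathsf H$, the conditional mean of the ratio in (12) is within $\alpha_0k/2$ of $\mathrm{fr}(\mathsf K)$.

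The network has $m=O(dNk)$ devices. Hence an estimate of $V^*$ within a small constant $\delta$, independent of $g$, $N$ and $k$, estimates $\mathrm{fr}(\mathsf K)$ within $\alpha_0k$ once $\mathcal E\le\delta$.

*Step 4: Part (a).* Take $\mathsf K=K_4$, whose frustration is $2$. By (12), there are graphs $\mathsf H$ of arbitrarily large girth with $\mathbb E\,\mathrm{fr}(\mathsf H[\text{awake}])\ge w\zeta c\vartheta^2n$. Compare two disjoint copies of $\mathsf H$ with its bipartite double cover. The two networks have the same $m$ and $\mathbb EF_0$, and the second has no frustration.

Assign identifiers at random. Over $T$ slots, each reward of a $\kappa$-local algorithm depends only on a ball of radius $O((\kappa+1)T)$. For large girth these balls are isomorphic in the two networks, so the algorithm has the same expected value on both. For some labeling of the double cover, its gap is therefore at least $2aJw\zeta c\vartheta^2n/m-\mathcal E$. For large $B_0$, this is bounded below by a positive constant independent of $g$, $\kappa$ and $T$. ∎

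### F. Proof of Theorem 3(c)

*Step 1: The network.* Take $c$ large, then $d$ much larger, and put $\pi=c/d$. Draw $\mathsf K_0$ from $G(n,d/n)$. Delete the vertices of degree above $2d$, and let $\mathsf K$ be the largest remaining component. With high probability, the fraction of vertices lost tends to zero as $d\to\infty$.

Replace each vertex $v$ of $\mathsf K$ by a star with $L=\lceil\sqrt{2d}\rceil$ leaves and edge weights $1/(2L)$. Attach the edges of $\mathsf K$ to leaves, at most $L$ per leaf, with a small weight $w$. Build the network as in Appendix E, with powers and energies in $\{0,1\}$.

The center of star $v$ has private receivers of weights $(\deg v-1)w$ and $2w$, the first being omitted if $\deg v=1$. The gain to the second is zero when $v$ lies in a random set $X$. This set contains each vertex independently with probability $\pi$, and is drawn afresh in every slot. All other gains are $1$. Centers harvest at rate $1$ and leaves at rate $\pi$, so $\ell\le1+(L+1)\pi\le\ell_0$ for large $d$.

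Call a star *normal* if only its center transmits, and *flipped* if exactly its leaves transmit. Any other state loses at least $(1-2/\mathrm e)/(2L)$ on the star edges. The other terms involving the star vary by at most $(4d+1)w$. So for small $w$, making such a star normal does not lower $F$.

If the stars in $S$ are flipped and the rest are normal, then

$$
F=F_0(h)+w\big(|S\cap X|-|S\setminus X|-(2-2/\mathrm e)\,|E(S)|\big),
$$

where $F_0$ is the reward when all stars are normal and $E(S)$ is the set of edges of $\mathsf K$ inside $S$. Obtain $I$ from $S\cap X$ by removing the larger endpoint of each edge in $E(S)$. Then $I$ is independent, and every profile with flipped set $S$ has $F\le F_0+w|I|$.

Conversely, flipping a maximum independent set of $\mathsf K[X]$ meets the energy budgets. Put $s=n\ln c/d$. The independence number of $G(n',c/n')$ is $(2+o_c(1))n'\ln c/c$ with high probability [21]. Hence, for most $\mathsf K_0$, this independent set has expected size at least $1.9s$.

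*Step 2: An overlap gap.* We use the method of [22]. Let $X_0,\dots,X_n$ be obtained by resampling the vertex indicators one at a time. For a constant $C$, consider the event that for some $i$ there are independent sets $I\subseteq X_0$ and $I'\subseteq X_i$, both of size at least $1.8s$, with $s\le|I\cap I'|\le s+C$.

Passing to subsets gives three disjoint sets of sizes $s$, $0.8s$ and $0.8s$, up to $O(1)$. For $x\ge0.8$ and large $c$,

$$
\binom n{xs}(2\pi)^{xs}\le\Big(\frac{2\mathrm ec}{x\ln c}\Big)^{xs}\le c^{xs}.
$$

Moreover, $(1.8^2-0.5+o(1))s^2$ pairs must be non-edges of $\mathsf K_0$. The event therefore has probability at most $c^{(2.6-2.74+o(1))s}\to0$. Fix $\mathsf K_0$ for which its conditional probability is $o(1)$ and the bound $1.9s$ holds.

*Step 3: Local policies.* Fix any $\kappa$-hop policy and a slot. Condition on the past and on all randomness except the current set $X$. Then $I=I(X)$ changes by at most $C$ vertices when one indicator changes, where $C$ depends only on $\kappa$ and $d$.

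Suppose that $\mathbb E|I(X)|>1.85s$. By the bounded-differences inequality, with high probability all the sets $I(X_i)$ have size at least $1.8s$. The overlap $|I(X_0)\cap I(X_i)|$ then starts at $1.8s$ or more and moves in steps of at most $C$. It ends at most at $|X_0\cap X_n|=(1+o(1))\pi^2n<s$. So it visits $[s,s+C]$ with high probability, contradicting Step 2.

Hence, for large $n$, every $\kappa$-hop policy has expected reward at most $\mathbb EF_0+1.85ws$ in every slot. By Lemma 1(iii), its gap is at least $0.05ws/m-\mathcal E$. Since $m=O(dn)$, for large $B_0$ this is bounded below by a positive constant independent of $\kappa$. ∎
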